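# A SHORT PROOF OF THE COMPLEXITY BOUND FOR AN INEXACT RESTORATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bueno and Martínez analyzed a first-order inexact restoration method for equality-constrained problems with Lipschitz continuous derivatives on a compact polytope. They showed that, if the subproblems are solved accurately enough, only $O(\epsilon_{feas}^{-1}+\epsilon_{opt}^{-2})$ iterates can violate given feasibility and optimality tolerances. We give a short, self-contained proof of this theorem. The algorithm is unchanged, one assumption on the subproblems is dropped, and the iteration bounds are no larger than the original ones, once misprints in the latter are corrected. Three of the published evaluation counts omit one evaluation per iteration. We prove the corrected counts and show by an example that the correction is needed.

**Key words.** complexity, constrained optimization, inexact restoration methods, merit functions, regularization

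**AMS subject classifications.** 68Q25, 90C30, 90C55

## 1. Introduction.

Inexact restoration (IR) methods, due to Martínez and Pilotta [10], treat feasibility and optimality in turn. From the current point $x^k$, a restoration phase seeks a less infeasible point $y^k$. An optimization phase then lowers the objective function on a linearization of the constraints at $y^k$. A merit function with an adjustable penalty parameter decides whether the result is accepted. Fischer and Friedlander [8] simplified this scheme and its convergence theory. The strategy of showing that the infeasibilities are summable, which we follow, is found in their work.

The worst-case complexity of a regularized IR method was established by Bueno and Martínez [6, Theorem 3.9]. Unless restoration fails first, their method needs $O(\epsilon_{feas}^{-1}+\epsilon_{opt}^{-2})$ iterations and evaluations to reach infeasibility at most $\epsilon_{feas}$ and a projected gradient of norm at most $\epsilon_{opt}$. Related analyses cover inexact evaluations [3, 5] and a general framework based on merit functions [2]. Li and Milz [9] study a feasible-direction method with a restoration step. They assume that this step contracts the infeasibility and has length at most proportional to it, and they verify these properties under a Polyak–Łojasiewicz condition. No such condition is available in [6], so the length of the restoration must be controlled within the proof.

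The proof in [6] passes through nine auxiliary results. Each inner restoration step is estimated by comparison with the minimizer of a parabola, which requires a special hypothesis [6, Assumption 2.2]. These estimates give a lower bound on the penalty parameter. That bound is then used to sum the errors that changes of the parameter introduce in a rescaled merit function. Three observations shorten the argument.

1. *Individual restoration steps need no upper estimate.* The descent test already bounds the sum of their squared lengths, and their number is bounded. The Cauchy–Schwarz inequality then bounds $\|y^k-x^k\|$. One line replaces Assumption 2.2 and Lemmas 2.5 and 2.6 of [6].

2. *Changes of the penalty parameter need not produce errors.* After a shift that does not affect the tests of the algorithm, the merit function decreases along the whole run. Summability of the infeasibilities follows by telescoping, without a lower bound on the parameter. We take this shift from Bellavia, Krejić, Morini, and Rebegoldi [1, section 3.1], who used it in a stochastic IR method for finite sums. Similar normalizations appear in [7, 9].

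3. *The two phases take the same kind of step.* A single lemma, made of standard regularization estimates (see [4, 6]), serves both.

The resulting proof uses only Taylor's formula, the nonexpansiveness of projections, and elementary inequalities. It also improves the constants. In particular, the coefficient of $\epsilon_{feas}^{-1}$ no longer involves any Lipschitz constant.

Section 2 describes the method and analyzes the restoration phase. Section 3 proves the theorem and then compares it with the printed statement in [6], three of whose evaluation counts must be increased by one per iteration. Section 4 mentions some further questions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $P_D$ for the projection onto a nonempty closed convex set $D$. The matrix $\nabla h(x)$ is the transposed Jacobian of $h$.

## 2. Inexact restoration algorithm.

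Let $f:\mathbb{R}^n\to\mathbb{R}$ and $h:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable, and let $\Omega\subset\mathbb{R}^n$ be nonempty, compact, and convex. We study the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega. \tag{2.1}$$

Fix constants such that, on $\Omega$,

$$|f|\le C_f,\qquad \|h\|\le C_h,\qquad \|\nabla f\|\le L_f,\qquad \|\nabla h\|\le L_h. \tag{2.2}$$

We assume throughout that $\nabla f$ and $\nabla h$ are Lipschitz continuous on $\Omega$, with constants $L_{\nabla f}$ and $L_{\nabla h}$. The gradient $\nabla c=\nabla h\,h$ of $c=\frac12\|h\|^2$ then has Lipschitz constant $L_{\nabla c}\equiv L_h^2+C_hL_{\nabla h}$. For $\varphi\in\{f,c,h\}$ and $u,u+s\in\Omega$, Taylor's formula gives

$$\|\varphi(u+s)-\varphi(u)-\nabla\varphi(u)^Ts\|\le L_{\nabla\varphi}\|s\|^2. \tag{2.3}$$

The merit function is

$$\Phi(x,\theta)=\theta f(x)+(1-\theta)\|h(x)\|.$$

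In both phases, a *trial step* is an approximate solution $s$ of a subproblem of the form

$$\text{Minimize } \nabla\varphi(u)^Ts+\tfrac12s^TQs\quad\text{subject to}\quad u+s\in D, \tag{2.4}$$

where $u\in D\subset\Omega$. Given the restored point $y^k$, we put

$$D_{k+1}=\{x\in\Omega\mid\nabla h(y^k)^T(x-y^k)=0\}.$$

The stationarity measures of the two phases are

$$\pi_c(v)=\|P_\Omega(v-\nabla c(v))-v\|,\qquad \pi_k(v)=\|P_{D_{k+1}}(v-\nabla f(v))-v\|.$$

In this notation, the algorithms of [6] read as follows.

**Algorithm 2.1. Inexact restoration.**

**Step 0** *Initialization.* Take $\gamma>0$, $\kappa>0$, $M\ge1$, $0<\mu_{min}\le\mu_{max}$, $0<r_{feas}<r<1$, $\theta_0\in(0,1)$, and $x^0\in\Omega$. Put $\mu_{-1}=\mu_{max}$ and $k=0$.

**Step 1** *Restoration phase.* Obtain $y^k$ from Algorithm 2.2. Stop with *restoration failure* unless $\|h(y^k)\|\le r\|h(x^k)\|$, that is, unless

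$$\Delta_k\equiv\|h(x^k)\|-\|h(y^k)\|\ge(1-r)\|h(x^k)\|. \tag{2.5}$$

**Step 2** *Penalty parameter.* Consider the following test on a pair $(x,\theta)$:

$$\Phi(x,\theta)\le\Phi(x^k,\theta)-\tfrac{1-r}{2}\Delta_k. \tag{2.6}$$

If $(y^k,\theta_k)$ passes it, keep $\theta_{k+1}=\theta_k$. Otherwise put

$$\theta_{k+1}=\frac{(1+r)\Delta_k}{2[f(y^k)-f(x^k)+\Delta_k]}. \tag{2.7}$$

**Step 3** *Optimization phase.* Pick $\mu\in[\mu_{min},\mu_{k-1}]$ and a symmetric $H_k$ with $\|H_k\|\le M$.

**Step 3.1** Compute a trial step $s$ for $(\varphi,D,u,Q)=(f,D_{k+1},y^k,H_k+2\mu I)$.

**Step 3.2** Accept $s$ if $(y^k+s,\theta_{k+1})$ passes (2.6) and

$$f(y^k+s)\le f(y^k)-\gamma\|s\|^2. \tag{2.8}$$

In that case put $x^{k+1}=y^k+s$ and $\mu_k=\mu$, increase $k$ by one, and return to Step 1. Otherwise multiply $\mu$ by a factor in $[2,10]$ and return to Step 3.1.

**Algorithm 2.2. Restoration procedure.**

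**Step 1** Put $z^0=x^k$ and $\ell=0$.

**Step 2** Finish with $y^k=z^\ell$ if

$$\|h(z^\ell)\|\le r\|h(x^k)\|\quad\text{or}\quad\pi_c(z^\ell)\le r_{feas}\|h(x^k)\|. \tag{2.9}$$

**Step 3** Pick a symmetric positive semidefinite $B_\ell$ with $\|B_\ell\|\le M$. Pick $\sigma$ between $\mu_{min}$ and the last value of $\sigma$ accepted in this or an earlier call ($\mu_{max}$ if there is none).

**Step 3.1** Compute a trial step $s$ for $(\varphi,D,u,Q)=(c,\Omega,z^\ell,B_\ell+\sigma I)$.

**Step 3.2** Accept $s$ and $\sigma$ if

$$c(z^\ell+s)\le c(z^\ell)-\gamma\|s\|^2. \tag{2.10}$$

In that case put $z^{\ell+1}=z^\ell+s$, increase $\ell$ by one, and return to Step 2. Otherwise multiply $\sigma$ by a factor in $[2,10]$ and return to Step 3.1.

The accuracy required of the trial steps is the same in both phases.

*Assumption* 2.1. Every trial step satisfies $u+s\in D$ and

$$\nabla\varphi(u)^Ts+\tfrac12s^TQs\le0. \tag{2.11}$$

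Every accepted step also satisfies

$$\|P_D(u+s-\nabla\varphi(u)-Qs)-(u+s)\|\le\kappa\|s\|. \tag{2.12}$$

These are conditions (2.30), (2.32), (3.6), and (3.18) of [6]. An exact solution of (2.4) satisfies them.

Our first lemma collects what the two phases have in common. For $t>0$, let

$$\nu(t)=\max\{0,\lceil\log_2(t/\mu_{min})\rceil\}.$$

**LEMMA 2.2.** *Under Assumption 2.1, the following hold in either phase, with $\pi(v)=\|P_D(v-\nabla\varphi(v))-v\|$.*

(a) *Every trial step satisfies $\varphi(u+s)\le\varphi(u)+L_{\nabla\varphi}\|s\|^2-\frac12s^TQs$.*

(b) *Every accepted step satisfies*

$$\pi(u+s)\le(L_{\nabla\varphi}+\|Q\|+\kappa)\|s\|\quad\text{and}\quad\pi(u)\le(2+\|Q\|+\kappa)\|s\|.$$

(c) *Suppose that every trial whose regularization parameter ($\sigma$ or $\mu$) is at least $t$ is accepted. Then this parameter never exceeds $\max\{\mu_{max},10t\}$, and at most $\nu(t)$ consecutive trials are rejected.*

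*Proof.* Part (a) follows from (2.3) and (2.11).

Since $P_D$ is nonexpansive, the function $(v,g)\mapsto\|P_D(v-g)-v\|$ is 2-Lipschitz in $v$ and 1-Lipschitz in $g$. By (2.12), its value at $(u+s,\nabla\varphi(u)+Qs)$ is at most $\kappa\|s\|$. Moving the argument to $(u+s,\nabla\varphi(u+s))$ or to $(u,\nabla\varphi(u))$ gives (b).

For (c), only values below $t$ are ever increased, and by a factor of at most 10. Each search starts from at least $\mu_{min}$, and each rejection at least doubles the parameter. ∎

Next we show that restoration takes a bounded number of steps, and that it raises $f$ by at most a fixed multiple of the gain in feasibility. Define

$$C_\sigma=\max\{\mu_{max},20(L_{\nabla c}+\gamma)\},\qquad K=L_{\nabla c}+M+C_\sigma+\kappa,\qquad N_{regfeas}=\nu(2L_{\nabla c}+2\gamma)+1,$$

$$N_R=\left\lfloor\frac{(1-r^2)K^2}{2\gamma r_{feas}^2}\right\rfloor+1,\qquad \lambda=L_f\sqrt{\frac{(1+r)N_R}{2\gamma(1-r)}}.$$

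**LEMMA 2.3.** *Under Assumption 2.1, each call of Algorithm 2.2 finishes after at most $N_R$ accepted steps, each requiring at most $N_{regfeas}$ trials. If (2.5) holds, then*

$$f(y^k)-f(x^k)\le\lambda\Delta_k. \tag{2.13}$$

*Proof.* Since $B_\ell$ is positive semidefinite, Lemma 2.2(a) gives (2.10) whenever $\sigma\ge2L_{\nabla c}+2\gamma$. By Lemma 2.2(c), each step needs at most $N_{regfeas}$ trials, and $\sigma\le C_\sigma$.

Put $a=\|h(x^k)\|$. If the call finishes at $z^0$, as it does when $a=0$, there is nothing more to prove. Suppose that $N\ge1$ steps have been accepted. Then $z^0,\dots,z^{N-1}$ all violate (2.9). By Lemma 2.2(b),

$$r_{feas}\,a<\pi_c(z^{\ell})\le K\|z^{\ell}-z^{\ell-1}\|\qquad(1\le\ell\le N-1).$$

Summing (2.10) over these steps yields

$$(N-1)\,\gamma\,(r_{feas}\,a/K)^2\le c(z^0)-c(z^{N-1})\le\tfrac12(1-r^2)a^2.$$

Hence $N\le N_R$.

Now let (2.5) hold. By the Cauchy–Schwarz inequality and (2.10),

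$$\|y^k-x^k\|^2\le N_R\sum_\ell\|z^{\ell}-z^{\ell-1}\|^2\le\frac{N_R}{\gamma}\big(c(x^k)-c(y^k)\big)=\frac{N_R}{2\gamma}\big(a+\|h(y^k)\|\big)\Delta_k.$$

By (2.5), $a+\|h(y^k)\|\le(1+r)a\le\frac{1+r}{1-r}\Delta_k$. Since $f$ is $L_f$-Lipschitz on $\Omega$, (2.13) follows. ∎

## 3. Complexity and convergence.

We call iteration $k$ *complete* if it produces $x^{k+1}$. We first show that every iteration with a successful restoration is complete and that $\mu_k$ stays bounded. The argument condenses Lemmas 3.1 and 3.3 of [6]. Define

$$\bar\theta=\min\Big\{\theta_0,\frac{1+r}{2(1+\lambda)}\Big\},\qquad \alpha=\max\Big\{\gamma,\frac{1-\bar\theta}{\bar\theta}L_{\nabla h}\Big\},\qquad \mu_*=\frac M2+L_{\nabla f}+\alpha,$$

and put $\bar\mu=\max\{\mu_{max},10\mu_*\}$ and $N_{reg}=\nu(\mu_*)$.

**LEMMA 3.1.** *Under Assumption 2.1, every iteration $k$ at which (2.5) holds is complete and uses at most $N_{reg}+1$ trials in its optimization phase. Moreover, $\bar\theta\le\theta_{k+1}\le\theta_k$ and $\mu_k\le\bar\mu$.*

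*Proof.* Assume inductively that $\theta_k\ge\bar\theta$. For $x=y^k$, the test (2.6) reads

$$\theta\,[f(y^k)-f(x^k)+\Delta_k]\le\tfrac{1+r}{2}\Delta_k.$$

If it fails at $\theta_k$, the bracket is positive, and (2.7) is the smaller value of $\theta$ at which equality holds. By (2.13) the bracket is at most $(1+\lambda)\Delta_k$, so this value is at least $\bar\theta$. In either case, $\bar\theta\le\theta_{k+1}\le\theta_k$ and $(y^k,\theta_{k+1})$ passes (2.6).

Let $s$ be a trial step with $\mu\ge\mu_*$. Lemma 2.2(a), and (2.3) with $\nabla h(y^k)^Ts=0$, give

$$f(y^k+s)\le f(y^k)-\alpha\|s\|^2,\qquad\|h(y^k+s)\|\le\|h(y^k)\|+L_{\nabla h}\|s\|^2.$$

Thus (2.8) holds. Since $\theta_{k+1}\alpha\ge(1-\theta_{k+1})L_{\nabla h}$, we also have $\Phi(y^k+s,\theta_{k+1})\le\Phi(y^k,\theta_{k+1})$. So $s$ is accepted, and Lemma 2.2(c) applies with $t=\mu_*$. ∎

The infeasibilities and the squared optimization steps can now be summed by telescoping. Define

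$$\bar h=\frac{2(C_h+2C_f)}{(1-r)^2},\qquad C_d=\frac{2C_f+\lambda(1-r)\bar h}{\gamma}.$$

**LEMMA 3.2.** *Under Assumption 2.1, whenever $x^k$ is defined,*

$$\sum_{j=0}^{k}\|h(x^j)\|\le\bar h\qquad\text{and}\qquad\sum_{j=0}^{k-1}\|x^{j+1}-y^j\|^2\le C_d. \tag{3.1}$$

*Proof.* Following [1], shift the merit function to

$$\Psi(x,\theta)=\Phi(x,\theta)+\theta(C_f+C_h)=\|h(x)\|+\theta\,\big[f(x)+C_f+C_h-\|h(x)\|\big].$$

The bracket is nonnegative on $\Omega$. Hence $\Psi(x,\theta)$ is at least $\|h(x)\|$ and is nondecreasing in $\theta$. The shift cancels in (2.6), so, for $j<k$,

$$\Psi(x^{j+1},\theta_{j+1})+\tfrac{1-r}{2}\Delta_j\le\Psi(x^j,\theta_{j+1})\le\Psi(x^j,\theta_j).$$

Summation gives

$$\|h(x^k)\|+\frac{1-r}{2}\sum_{j=0}^{k-1}\Delta_j\le\Psi(x^0,\theta_0)\le C_h+2C_f.$$

Together with (2.5), this proves the first bound in (3.1). It also shows that $\sum_{j<k}\Delta_j\le(1-r)\bar h$. By (2.8) and (2.13),

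$$\gamma\|x^{j+1}-y^j\|^2\le f(x^j)-f(x^{j+1})+\lambda\Delta_j,$$

and summing over $j<k$ proves the second bound. ∎

The main theorem follows by counting.

**THEOREM 3.3.** *Let the hypotheses on problem (2.1) and Assumption 2.1 hold, and let $\epsilon_{feas},\epsilon_{opt}>0$.*

- *The number of complete iterations $j$ with*

$$\|h(x^{j+1})\|>\epsilon_{feas}\quad\text{or}\quad\pi_j(x^{j+1})>\epsilon_{opt} \tag{3.2}$$

  *is less than*

$$N_{it}\equiv\big\lfloor\bar h\,\epsilon_{feas}^{-1}\big\rfloor+\big\lfloor(L_{\nabla f}+2\bar\mu+M+\kappa)^2C_d\,\epsilon_{opt}^{-2}\big\rfloor+1.$$

- *The number of complete iterations $j$ with*

$$\|h(y^j)\|>\epsilon_{feas}\quad\text{or}\quad\pi_j(y^j)>\epsilon_{opt} \tag{3.3}$$

  *is less than*

$$N_{ity}\equiv\big\lfloor r\bar h\,\epsilon_{feas}^{-1}\big\rfloor+\big\lfloor(2+2\bar\mu+M+\kappa)^2C_d\,\epsilon_{opt}^{-2}\big\rfloor+1.$$

*Let $N=N_{it}$ in the first case and $N=N_{ity}$ in the second. Then at most $N$ iterations, complete or not, satisfy the corresponding condition. Within its first $N$ iterations, Algorithm 2.1 either meets both tolerances or stops with restoration failure. Any $N$ iterations, together with the initial evaluation of $f(x^0)$ and $h(x^0)$, use at most*

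$$N(N_{reg}+2)+1,\qquad N,\qquad N(N_RN_{regfeas}+N_{reg}+1)+1,\qquad N(N_R+1) \tag{3.4}$$

*evaluations of $f$, $\nabla f$, $h$, and $\nabla h$, respectively.*

*Proof.* At a complete iteration we have $\|h(y^j)\|\le r\|h(x^j)\|$. Lemmas 2.2(b) and 3.1 give

$$\pi_j(x^{j+1})\le(L_{\nabla f}+2\bar\mu+M+\kappa)\|x^{j+1}-y^j\|,\qquad\pi_j(y^j)\le(2+2\bar\mu+M+\kappa)\|x^{j+1}-y^j\|.$$

Among nonnegative numbers with sum at most $S$, at most $\lfloor S/\varepsilon\rfloor$ exceed $\varepsilon$. Applying this to the two sums in (3.1) proves both iteration bounds. An incomplete iteration is a restoration failure, so there is at most one.

An iteration evaluates $\nabla f$ only at $y^j$, and $\nabla h$ only at the points $z^\ell$, of which there are at most $N_R+1$, including $y^j$. It evaluates $f$ at $y^j$ and at no more than $N_{reg}+1$ optimization trial points. It evaluates $h$ at these trial points and at no more than $N_RN_{regfeas}$ restoration trial points. This gives (3.4). ∎

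Since the tolerances are arbitrary, we also recover the convergence result [6, Theorem 3.10].

**COROLLARY 3.4.** *Under the hypotheses of Theorem 3.3, if restoration never fails, then $\|h(x^k)\|$, $\|h(y^k)\|$, $\pi_k(x^{k+1})$, and $\pi_k(y^k)$ tend to zero.*

The following remarks compare Theorem 3.3 with [6, Theorem 3.9] and are not needed for its proof. Primes denote the constants of [6].

*Remark* 3.5 (misprints). We read [6] with three corrections.

- Its bound $f\le C_f$ is used there as $|f|\le C_f$.
- Its estimate (2.11) yields $L_{\nabla c}=L_h^2+C_hL_{\nabla h}$, rather than $L_h^2+L_hL_{\nabla h}$.
- Its condition (2.32) subtracts $z^\ell$ from the projection, whereas its proof subtracts $z^{\ell+1}$, as we do in (2.12).

Theorem 3.3 also holds with the printed form of (2.32). That form gives $\pi_c(z^\ell)\le(\kappa+\|I-Q\|)\|s\|\le K\|s\|$ for $s=z^{\ell+1}-z^\ell$, which supplies the lower bound on the step lengths in Lemma 2.3.

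*Remark* 3.6 (constants). Our $N_R$ is that of [6], and $N_{regfeas}\le N'_{regfeas}$. Also $\bar h\le\bar h'$, because $\bar h'$ is obtained from $\bar h$ by multiplying $C_h$ by a factor larger than one. The constants $\bar\theta'$, $\bar\mu'$, and $C_d'$ are given by our formulas with $\bar h'$ in place of $\bar h$ and

$$\lambda'=\frac{(1+\kappa)L_fN_RL_h}{(1-r)\mu_{min}}$$

in place of $\lambda$. If $L_h\ge r_{feas}$, the definition of $N_R$ and $K\ge\mu_{min}$ give

$$\lambda=\frac{L_f}{1-r}\sqrt{\frac{(1-r^2)N_R}{2\gamma}}\le\frac{L_fN_R\,r_{feas}}{(1-r)K}\le\lambda'.$$

If $L_h<r_{feas}$, then $\pi_c(x^k)\le L_h\|h(x^k)\|$ forces $y^k=x^k$. In that case (2.13), and hence all the results of this section, hold with $\lambda=0$. In both cases we obtain

$$N_{it}\le N'_{it},\qquad N_{ity}\le N'_{ity},\qquad N_{reg}\le\max\{0,N'_{reg}\}.$$

To measure the gain, put $C_0=\max\{C_f,C_h,1\}$, $L_0=\max\{L_f,L_h,1\}$, $L_1=\max\{L_{\nabla f},L_{\nabla h},1\}$, and $L_c=\max\{L_{\nabla c},1\}$. With the algorithmic parameters fixed, $\lambda=O(L_0L_c)$, $\bar\mu=O(L_0L_1L_c)$, and $C_d=O(C_0L_0L_c)$. Therefore

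$$N_{it}-1=O\big(C_0\,\epsilon_{feas}^{-1}+C_0L_0^3L_1^2L_c^3\,\epsilon_{opt}^{-2}\big),$$

whereas the constants of [6] give $O\big(C_0L_0^2L_c^2\,\epsilon_{feas}^{-1}+C_0L_0^8L_1^2L_c^8\,\epsilon_{opt}^{-2}\big)$.

*Remark* 3.7 (evaluation counts). In [6] an iteration is charged $N'_{reg}+1$ evaluations of $f$, $N_RN'_{regfeas}+N'_{reg}$ of $h$, and $N_R$ of $\nabla h$. This leaves out the accepted optimization trial and the Jacobian at $y^k$, both of which (3.4) includes. The following example shows that all three printed totals can be exceeded.

For small $\tau>0$, let $\Omega=[0,\tau]\times[-1,1]^2$, $f(x)=\tau x_2$, $h(x)=x_1$, and $x^0=(\tau,1,0)$. Take

$$\gamma=9,\quad M=380,\quad\mu_{min}=\mu_{max}=200,\quad\kappa=10^5,\quad\theta_0=r_{feas}=\tfrac12,\quad r=1-10^{-10},$$

with $\epsilon_{feas}=1$ and $\epsilon_{opt}=0.99\tau$. Then $N_R=N'_{regfeas}=1$, $N'_{reg}=0$, $\bar\mu'=1990$, $\bar h'=O(\tau)$, and $C'_d=2\tau/9+O(\tau^2)$. Each of the three printed totals equals $N'_{it}+1$, which is below $2.5\cdot10^9/\tau$ for small $\tau$.

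Choose $B_\ell=0$ and solve the restoration subproblems exactly, so that each restoration multiplies $x_1$ by $0.995$. Choose $H_k=-380I$, so that $Q=20I$ in the optimization phase. Use steps $s=(0,s_2,s_3)$ with $\|s\|=\tau/(\kappa-20)$, $\tau s_2=-10\|s\|^2$, and $s_3$ alternating in sign. They satisfy (2.11) with equality, and they satisfy (2.12) because $\|\nabla f+Qs\|\le\tau+20\|s\|=\kappa\|s\|$.

These steps meet the assumptions of [6] and are accepted. During the first $\lfloor1.9\cdot10^9/\tau\rfloor$ iterations we have $x_2>-0.91$, so $\pi_j(x^{j+1})=\tau$ and (3.2) holds. Each of these iterations evaluates each of $f$, $h$, and $\nabla h$ at two new points. The printed totals are thus exceeded, while the costs per iteration in (3.4) are attained.

## 4. Future research.

Once a restoration has succeeded, the iteration bounds depend on it only through (2.5) and (2.13). They therefore hold for any procedure that returns points of $\Omega$ with these two properties, with the corresponding value of $\lambda$. Conditions of this type are taken as hypotheses in [3]. It would be useful to identify structured problems whose natural restorations admit a small $\lambda$. We have not determined whether the powers of $L_0$, $L_1$, and $L_c$ in Remark 3.6 can be lowered further.
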